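# A characterization of all coordinate-free minimum divergence estimators for multivariate data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust minimum divergence estimators for multivariate data rely on a kernel, a metric or a fixed dominating measure, and so depend on the coordinates in which the data are recorded. We show that this cannot be avoided. We allow an arbitrary criterion, meaning any function of a set of distinct observations in $\mathbb R^d$ and a smooth positive density. No integral form, convexity or consistency is assumed. If $d\ge2$ and the estimator commutes with all smooth changes of coordinates in every model, then the criterion compares densities through their likelihood alone. If it is also measurable, it gives maximum likelihood, minimum likelihood, or a tie between all densities. This is false on the line. For criteria that are affine equivariant and continuous (in the data, the fitted values and total variation), we prove more when $d\ge2$. One non-affine symmetry forces the criterion to be equivalent to a density-based, non-kernel criterion. One symmetry with non-constant Jacobian reduces it to the three cases above.**

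***Index Terms*—Characterization, Equivariance, Maximum likelihood, Minimum divergence, Non-kernel divergence.**

## I. Introduction

A minimum distance method, in the sense of Wolfowitz (1957), scores each candidate distribution against the data and selects the best member of the model. Disparities (ϕ-divergences) are attractive for this purpose because they do not change under one-to-one transformations of the observations. Some of them also combine efficiency with robustness (Beran, 1977). In continuous models, however, they are usually computed from a kernel density estimate, and this step destroys the invariance. A suitable bandwidth matrix restores it for affine maps (Tamura and Boos, 1986).

Jana and Basu (2019) asked which divergences can be minimized without a kernel. Among single-integral divergences whose cross term is linear in the data density, they showed that only the Bregman divergences qualify. These include the robust density power divergences of Basu et al. (1998), which depend on the dominating measure. Jana and Basu noted that some non-kernel divergences are not single integrals. They also left open whether an entirely different empirical formulation might avoid smoothing.

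On the line there are such formulations. The Kolmogorov and Cramér–von Mises criteria and the maximum spacing criterion (Cheng and Amin, 1983; Ranneby, 1984) use no kernel, metric or dominating measure. They commute with every smooth change of coordinates. Their multivariate versions bring geometry back, for example through half-spaces or nearest neighbours (Ranneby et al., 2005). This suggests a precise form of the question. *Is there any multivariate minimum divergence method, other than maximum likelihood, that needs no auxiliary structure on the sample space?*

We show that there is none, apart from degenerate cases. Our results hold for $d\ge2$, at every fixed sample size, for criteria defined on all smooth positive densities.

1. A measurable coordinate-free criterion ranks densities by likelihood, by reversed likelihood, or not at all (Theorem 1).
2. Consider a criterion that is not coordinate-free. Unless it is perverse in a sense defined below, any strict preference it has against the likelihood can be removed by a change of coordinates and an arbitrarily small perturbation (Theorem 2).
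3. A continuous criterion is equivalent to a density-based, non-kernel one exactly when it is equivariant under volume-preserving maps (Theorem 3).
4. A continuous affine equivariant criterion has one of only three symmetry groups (Theorem 4). In particular, equivariance under the one further map that applies $\sinh$ to the first coordinate already gives the conclusion of Theorem 1.

The closest earlier characterizations start from a prescribed form. The Kullback–Leibler divergence is the only ϕ-divergence that is also a Bregman divergence (Amari, 2009). The logarithmic score is the only smooth proper score that depends on the density just through its value at the observation (Bernardo, 1979). Gilboa and Schmeidler (2003) derive additive, likelihood-type rankings from an axiom on combining samples. Here both locality and additivity are conclusions.

Equivariance has also been studied within given families. Broniatowski et al. (2012) show that the Rényi pseudodistance estimators commute with maps of constant Jacobian. Kanamori and Fujisawa (2014) characterize affine invariance in a class of composite scores. Du (2021) observes that familiar non-local scores can change their rankings under transformations. At the population level, Bauer et al. (2016) derive the Fisher–Rao metric from invariance under diffeomorphisms of a closed manifold of dimension at least two. We know of no earlier result that treats arbitrary empirical criteria.

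## II. General form of minimum divergence criteria

Let $\mathcal P$ be the set of strictly positive $C^\infty$ probability densities on $\mathbb R^d$. Fix $n\ge1$. A *sample* is a set $S=\{x_1,\dots,x_n\}$ of $n$ distinct points; repeated observations have probability zero. The log-likelihood is
$$\ell(S,f)=\sum_{i=1}^n\log f(x_i).$$

A *criterion* is any function $L(S,f)$ with values in $[-\infty,\infty]$. Its estimator in a model $\mathcal M\subset\mathcal P$ is the set of minimizers of $L(S,\cdot)$ over $\mathcal M$. The criterion may involve kernels, data-driven bandwidths, U-statistics, derivatives of $f$ or any number of integrals. Two criteria are *equivalent* if they order $\mathcal P$ in the same way for every $S$.

All diffeomorphisms below are $C^\infty$ maps of $\mathbb R^d$ onto itself. A diffeomorphism $\phi$ carries $f$ to the density
$$\phi f=\big(f/|\det D\phi|\big)\circ\phi^{-1}.$$
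We call $\phi$ a *symmetry* of $L$ if, for all $S,f,g$,
$$L(S,f)\le L(S,g)\iff L(\phi S,\phi f)\le L(\phi S,\phi g).\tag{1}$$
Two-point models show that (1) holds exactly when the estimator commutes with $\phi$ in every model. The numerical values of $L$ need not be preserved. We call $L$ *coordinate-free* if every diffeomorphism is a symmetry.

The empirical Bregman criterion generated by $B$ is
$$-\frac1n\sum_iB'(f(x_i))+\int\{fB'(f)-B(f)\}.$$
It uses only the values $f(x_i)$ and the volumes $\mu_f(t)=\operatorname{vol}\{f>t\}$. So do multi-integral criteria such as that of Jones et al. (2001). We therefore say that a criterion has (density-based) *non-kernel form* if
$$L(S,f)=\Psi\big(f(x_1),\dots,f(x_n);\mu_f\big),\tag{2}$$
where $\Psi$ is symmetric in its first $n$ arguments. Table I lists some examples.

**TABLE I. Some criteria and their symmetries**

| Criterion | Symmetries include |
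|---|---|
| Negative log-likelihood | All diffeomorphisms |
| Kolmogorov, Cramér–von Mises, spacings ($d=1$) | All diffeomorphisms |
| Density power divergence | Maps with constant Jacobian |
| General Bregman divergence | Volume-preserving maps |
| Kolmogorov distance over half-spaces | Affine maps |

Two regularity conditions will be used where stated.

- $L$ is *measurable* if $t\mapsto L(S,f_t)$ is Lebesgue measurable for every $S$ and every family $f_t\in\mathcal P$ that is jointly smooth in $(t,x)$.
- $L$ is *continuous* if $L(S_k,f_k)\to L(S,f)$ whenever $\|f_k-f\|_1\to0$ and, for each $i$, $x_{k,i}\to x_i$ and $f_k(x_{k,i})\to f(x_i)$.

By Scheffé's lemma, a continuous criterion is measurable. For fixed $S$ we give $\mathcal P$ the metric
$$\Delta(f,g)=\|f-g\|_1+\max_i|\log f(x_i)-\log g(x_i)|.$$
We write $\Gamma$ for the group of diffeomorphisms that map $S$ onto itself.

A *comparison* is a set $U\subset\mathcal P\times\mathcal P$, where $(f,g)\in U$ means that $f$ beats $g$. A *chain* is a sequence $f_0,\dots,f_m$, $m\ge1$, in which each density beats the next. It is a *cycle* if $f_m=f_0$.

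## III. Changes of coordinates

From now on $d\ge2$. "Near $C$" means on an open neighbourhood of $C$. The support of a diffeomorphism is the closure of the set of points it moves. We use three standard facts.

**(F1)** (Moser, 1965.) Let $O$ be connected and open. If $f,g$ are smooth positive functions, and $f-g$ has compact support in $O$ and integral zero, then $g=\psi f$ for a diffeomorphism $\psi$ with compact support in $O$. Indeed, write $f-g=\operatorname{div}W$ with $W$ compactly supported in $O$, and follow the field $W/((1-t)f+tg)$ for $0\le t\le1$.

**(F2)** (The disc theorem; Palais, 1960; Hirsch, 1976, Chapter 8.) Let $K_1,\dots,K_m$ be disjoint compact boxes or points. Let $\phi_j$ be orientation-preserving smooth embeddings defined near $K_j$, with the sets $\phi_j(K_j)$ disjoint. Then some compactly supported diffeomorphism equals $\phi_j$ near $K_j$ for every $j$. If the $\phi_j$ are translations, it can be chosen volume-preserving, by applying (F1) on the connected complement of $\bigcup_j\phi_j(K_j)$.

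**(F3)** (Product formulas; Abraham and Marsden, 1978, Section 2.1; Forstnerič, 2011, Section 4.8.) Let $V,W$ be smooth vector fields. On any compact set where it is defined, a flow map of $V+W$ or of $[V,W]$ is a $C^1$ limit of finite compositions of flow maps of $V$ and $W$. Likewise, a flow map of a smooth time-dependent field $V_s$ is a $C^1$ limit of compositions of flow maps of the individual fields $V_s$. Convergence of derivatives follows by applying the uniform statement to the tangent lifts.

Write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $\gamma=\{(t,0):t\ge1/2\}$. Our first lemma is a relative form of a theorem of Greene and Shiohama (1979), and uses their idea of matching masses along an exhaustion.

**Lemma 1.** *If $f,g\in\mathcal P$ agree near $\gamma$, then $g=\psi f$ for a diffeomorphism $\psi$ that is the identity near $\gamma$.*

*Proof.* Let $f_k=f$ for odd $k$ and $f_k=g$ for even $k$. Choose radii $1<R_1<R_2<\cdots$ tending to infinity so that $m_k=\int_{|x|<R_k}f_k$ increases strictly to 1.

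Let $\chi$ be smooth with values in $[0,1]$, equal to 1 near the odd spheres $|x|=R_k$ and to 0 near the even ones. Put $h=\chi f+(1-\chi)g$. The spheres and $\gamma$ cut space into bounded open regions. By changing $h$ on a compact subset of each region, keeping it smooth and positive, we can give that region any positive mass. We may thus arrange that $\int_{|x|<R_k}h=m_k$ for all $k$. Then $h\in\mathcal P$, $h=f=g$ near $\gamma$, and $h=f_k$ near the $k$th sphere.

Now cut along $\gamma$ and the odd spheres only. The regions are connected because $d\ge2$. On each of them, $f-h$ has compact support and integral zero. The maps given by (F1) have locally finite supports, so they combine into one diffeomorphism that carries $f$ to $h$ and is the identity near $\gamma$. The even spheres give a second such map carrying $h$ to $g$. □

For the next two lemmas, fix $S$. Let $\bar{\mathcal P}$ be the set of pairs $(p,v)$, where $p$ is any probability density and $v\in\mathbb R^n$. Give it the metric $\|p-q\|_1+\|v-w\|_\infty$. The map $f\mapsto(f,(\log f(x_i))_i)$ embeds $(\mathcal P,\Delta)$ as a dense subset.

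The action of $\Gamma$ extends to $\bar{\mathcal P}$ by isometries: if $\phi(x_i)=x_j$, the new $j$th entry of $v$ is $v_i-\log|\det D\phi(x_i)|$.

For an open comparison $U$, let $\bar U$ be the largest open subset of $\bar{\mathcal P}^2$ whose intersection with $\mathcal P^2$ is $U$. Every element of $\Gamma$ that preserves $U$ preserves $\bar U$. By density, a cycle in $\bar U$ can be perturbed into a cycle in $U$. Similarly, a chain in $\bar U$ with endpoints in $\mathcal P$ can be perturbed into a chain in $U$ with the same endpoints.

A *box density* is a probability density that is a positive constant on each of finitely many disjoint closed boxes avoiding $S$, and is zero elsewhere. Any two densities can be approximated in $L^1$ by box densities with the same boxes.

**Lemma 2.** *Let $p,q$ be box densities on $B_1,\dots,B_k$, with masses $p_j,q_j$. Let $P,Q$ be box densities on a common family of boxes, some of which carry labels in $\{1,\dots,k\}$. Suppose that the boxes labelled $j$ have total $P$-mass $(1-\delta)p_j$, where $0\le\delta<1$, and that $Q/P=q_j/p_j$ on them. Then for each $\varepsilon>0$ some $\phi\in\Gamma$ satisfies*
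$$\|\phi P-p\|_1<2\delta+\varepsilon,\qquad\|\phi Q-q\|_1<2\delta+\varepsilon.$$
*The permutation of $S$ induced by $\phi$, and its positive Jacobians at $S$, can be prescribed. Moreover, every $\Gamma$-orbit in $\bar{\mathcal P}$ is dense.*

*Proof.* Cut $B_j$ into parallel slices, one for each box labelled $j$, with volumes proportional to the $P$-masses of those boxes. Mapping each box affinely onto its slice carries the labelled parts of $P$ and $Q$ to $(1-\delta)p$ and $(1-\delta)q$. The remaining parts have mass $\delta$. Shrink the slices slightly to make them disjoint and apply (F2), with suitable affine maps near the points of $S$.

For the last assertion, take two box densities with masses $a_j$ and $b_l$, and let $P$ have masses $a_jb_l$. The case $\delta=0$ moves $(P,0)$ arbitrarily close to either of them, with any desired vector $v$. Since $\Gamma$ acts by isometries and box densities are dense, all orbits are dense. □

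The cyclic mixture in the next proof is adapted from the catalyst construction of Duan et al. (2005).

**Lemma 3.** *Let $U$ be an open, $\Gamma$-invariant comparison containing a pair $(f,g)$ with $\ell(S,f)-\ell(S,g)=\lambda$. There is an integer $M\ge1$ such that $U$ has a chain from $f^*$ to $g^*$ whenever $f^*,g^*\in\mathcal P$ and $\log(f^*/g^*)=M\lambda$ at every point of $S$.*

*Proof.* Put $v_i=\log f(x_i)$ and $r_i=\log(f(x_i)/g(x_i))$. Choose box densities $p,q$ on the same $k$ boxes, and $\eta>0$, such that $\bar U$ contains all pairs whose members are within $\eta$ of $(p,v)$ and $(q,v-r)$ respectively. Let $m\ge2$ be a multiple of $n$ with $2/m<\eta$.

Regard $p,q$ as probability vectors. On $\{1,\dots,k\}^m$ define
$$P_a=q^{\otimes a}\otimes p^{\otimes(m-a)},\qquad 0\le a<m.$$
On $\{1,\dots,k\}^m\times\{0,\dots,m-1\}$ define
$$Q_l(\omega,s)=\frac1mP_{(l+s)\bmod m}(\omega),\qquad0\le l\le m.$$
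Give each $(\omega,s)$ its own box, so that the $Q_l$ become box densities. Note that $Q_m=Q_0$.

Fix $l<m$ and write $a=(l+s)\bmod m$. If $a<m-1$, give the box of $(\omega,s)$ the label $\omega_{a+1}$. The boxes labelled $j$ have $Q_l$-mass $(1-1/m)p_j$, and $Q_{l+1}/Q_l=q_j/p_j$ on them.

Let $v^0=0$, and let $v^l-v^{l+1}$ be the $l$th cyclic shift of $r$. In Lemma 2, choose the permutation that undoes this shift and the Jacobians that send $v^l$ to $v$. Then $v^{l+1}$ is sent to $v-r$, so
$$\big((Q_l,v^l),(Q_{l+1},v^{l+1})\big)\in\bar U.$$
Thus $\bar U$ has a chain from $(Q_0,0)$ to $(Q_0,-b\mathbf 1)$, where $b=m\lambda/n$.

The set of pairs joined by a chain in $\bar U$ is open and invariant. Orbits are dense, the action is isometric, and it commutes with subtracting $b\mathbf1$. Hence there is $\eta_1>0$ such that $(P,w)$ is joined to $(Q,w-b\mathbf1)$ for every $w$ and all densities with $\|P-Q\|_1\le\eta_1$. Divide the segment from $f^*$ to $g^*$ into $K\ge2/\eta_1$ equal steps, and take $M=Km/n$. □

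The last lemma follows the method of Andersén and Lempert (1992). Its infinitesimal part belongs to Cartan's classification of infinite Lie algebras (Singer and Sternberg, 1965), but we give a direct argument. Cheng et al. (2023) have related results for affine invariant control systems.

**Lemma 4.** *Let $\mathcal G$ be a group of diffeomorphisms that contains the invertible affine maps. Suppose it is closed, among diffeomorphisms, under $C^1$ convergence on compact sets. Then $\mathcal G$ is the affine group, the group of diffeomorphisms with constant Jacobian determinant, or the group of all diffeomorphisms.*

*Proof.* Let $\mathfrak g$ consist of the smooth vector fields whose flow maps, on every compact set where they are defined, are $C^1$ limits of elements of $\mathcal G$. By (F3), $\mathfrak g$ is a Lie algebra. It contains the affine fields, is invariant under $\mathcal G$, and is closed under $C^\infty$ convergence on compact sets. For $V\in\mathfrak g$ and $a\in\mathbb R^d$, it therefore contains the quadratic part
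$$V_a(x)=\lim_{s\to0}s^{-2}\{V(a+sx)-V(a)-sDV(a)x\}.$$
Suppose that $\phi\in\mathcal G$ is not affine.

*Step 1: $\mathfrak g$ contains a complete non-affine field.* The pullbacks $\phi^*W$ of affine fields $W$ are complete and lie in $\mathfrak g$. If they were all affine, $\phi^*$ would be an automorphism of the affine Lie algebra. It would then preserve the constant fields, which form the unique minimal nonzero ideal. This would make $D\phi$ constant. So some $V=\phi^*W$ is not affine.

*Step 2: some $V_a(x)$ is not parallel to $x$.* Otherwise $x_jV_a^i(x)=x_iV_a^j(x)$, so $V_a(x)=(b(a)\cdot x)x$. For $i\ne j$ this gives
$$\partial_i^2V^j=0,\qquad\partial_i\partial_jV^j=b_i,\qquad\partial_i^2V^i=2b_i.$$
Comparing third derivatives yields $\partial_ib_i=0$ and $2\partial_jb_i=\partial_ib_j$. Exchanging $i$ and $j$ shows that $b$ is constant. Hence $V$ is $(b\cdot x)x$ plus an affine field, with $b\ne0$.

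Start a trajectory at $Rb$, with $R$ large. The quadratic term is radial, so $x/|x|$ moves at a speed bounded independently of $R$. For a fixed length of time we thus have $\frac{d}{dt}|x|\ge|b||x|^2/2-C|x|$. The trajectory escapes to infinity in time $O(1/R)$, which contradicts completeness.

*Step 3: $\mathfrak g$ contains all divergence-free fields.* After a linear change of coordinates, $V_a(e_1)=e_2$. The matrix $\operatorname{diag}(s_1,\dots,s_d)$ acts on $x_ix_j\partial_k$ by the character $s_is_j/s_k$. Only $x_1^2\partial_2$ has the character $s_1^2/s_2$. Separating characters gives $x_1^2\partial_2\in\mathfrak g$. Now
$$Y=[x_2\partial_1,x_1^2\partial_2]=2x_1x_2\partial_2-x_1^2\partial_1,\qquad[x_1^m\partial_2,Y]=(m+2)x_1^{m+1}\partial_2.$$
By polynomial approximation and linear invariance, $\mathfrak g$ contains $h(\xi\cdot x)w$ whenever $h$ is smooth and $w\perp\xi$. Fourier inversion then gives all compactly supported divergence-free fields. Any divergence-free field agrees with one of these on a given ball, as one sees by cutting off a potential. So all of them lie in $\mathfrak g$.

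*Step 4: if $\det D\phi$ is not constant, $\mathfrak g$ contains all fields.* With $h=\log|\det D\phi|\circ\phi^{-1}$ we have
$$\operatorname{div}\phi^*W=(\operatorname{div}W-W\cdot\nabla h)\circ\phi.$$
If this were constant for every $W=\partial_j$ and $W=x_1\partial_j$, then $h$ would be constant. So some member of $\mathfrak g$ has non-constant divergence. Taking a quadratic part and changing coordinates linearly gives $Z\in\mathfrak g$ with $\operatorname{div}Z=x_1$.

For divergence-free $W$ we have $\operatorname{div}[W,Z]=W^1$. Since $d\ge2$, the component $W^1$ can be any smooth function. Thus every field differs from a member of $\mathfrak g$ by a divergence-free field, and so lies in $\mathfrak g$.

Finally, let $\psi$ be any diffeomorphism. Compose it with an affine map so that $\psi(0)=0$ and $D\psi(0)=I$. The path $\psi_s(x)=\psi(sx)/s$ joins the identity smoothly to $\psi$. Its velocity fields are divergence-free if $\psi$ has constant Jacobian. By (F3), $\psi\in\mathcal G$ whenever these fields lie in $\mathfrak g$. Steps 3 and 4 now give the result. □

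## IV. Results

We begin with the main characterization. Its first assertion needs no regularity of $L$.

**Theorem 1.** *Let $d\ge2$ and let $L$ be coordinate-free. Whether $L(S,f)\le L(S,g)$ depends only on the number $\ell(S,f)-\ell(S,g)$. If $L$ is also measurable, it is equivalent to $-\ell$, to $\ell$, or to a constant. Conversely, these three criteria are coordinate-free.*

*Proof.* The converse holds because Jacobians cancel in likelihood ratios. For the direct part, (F2) lets us assume that $x_i=(i,0)$, so that $S\subset\gamma$. Write $f\sim g$ if $L(S,f)=L(S,g)$, and put
$$N=\{\phi\in\Gamma:\phi f\sim f\text{ for all }f\in\mathcal P\}.$$
By (1), $N$ is a normal subgroup of $\Gamma$. Let $e$ be the unit vector in the direction $y_1$.

*Step 1: $N$ contains every diffeomorphism supported in the slab $\{1<y_1<2\}$.* Let $\sigma\in\Gamma$ be the reflection $y_1\mapsto-y_1$. By (1), each of the inequalities $L(S,f)\le L(S,\sigma f)$ and $L(S,\sigma f)\le L(S,f)$ implies the other. Hence $\sigma\in N$.

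Let $A\subset\Gamma$ be the group of diffeomorphisms that are the identity on $\{y_1\le0\}$. If $\alpha,\beta\in A$, then $\sigma\alpha\sigma$ commutes with $\beta$ and equals $\alpha$ modulo $N$. So $N$ contains all commutators of elements of $A$.

We now use the infinite repetition device of Anderson (1958). Let $\psi$ be supported in the slab. Choose $\tau\in A$ equal to translation by $e$ on $\{y_1\ge1\}$. The maps $\tau^k\psi\tau^{-k}$, $k\ge0$, have disjoint, locally finite supports, so their product is a diffeomorphism $\alpha\in A$. Then $\psi=\alpha\tau\alpha^{-1}\tau^{-1}\in N$.

*Step 2: $N$ contains every diffeomorphism that is the identity near $\gamma$.* By normality, it suffices to move any closed set $C$ disjoint from $\gamma$ into the slab by an element of $\Gamma$. We apply three maps, each of which fixes $S$.

- First apply $(t,y)\mapsto(t,a(t)y)$. Take $a$ smooth, positive and so large that every image point with $t\ge1/2$ has $|y|^2>t$. This is possible because the distance from $(t,0)$ to $C$ is continuous and positive for $t\ge1/2$. The image lies in $\{t-|y|^2<1/2\}$.
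- Next apply $(t,y)\mapsto(t-2|y|^2,y)$. The image lies in $\{t+|y|^2<1/2\}$, where $t<1/2$ and $|y|^2<1+t^2$.
- Finally apply $(t,y)\mapsto\big(t,\ y/(2\sqrt{1+t^2})+b(t)e\big)$, with $b$ smooth, $b=3/2$ for $t\le1/2$ and $b=0$ for $t\ge1$. The image lies in the slab.

*Step 3: if $f=g$ near $S$, then $f\sim g$.* By Step 2 and Lemma 1, densities that agree near $\gamma$ are tied. The map
$$\kappa(t,y)=(n+1-t,\ y+\sin(\pi t)e)$$
belongs to $\Gamma$, so densities that agree near $\kappa\gamma$ are tied as well. Moreover $\gamma\cap\kappa\gamma=S$.

Let $f=g$ on an open set $O\supset S$. Choose a smooth $\chi$ with values in $[0,1]$, equal to 1 near $\gamma\setminus O$ and to 0 near $\kappa\gamma\setminus O$. Then $h=\chi f+(1-\chi)g$ equals $f$ near $\gamma$ and $g$ near $\kappa\gamma$. Both curves are null sets, so we can change $h$ on a compact set avoiding them to obtain $h\in\mathcal P$. Now $f\sim h\sim g$.

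*Step 4: the comparison of $f$ with $g$ depends only on $r=(u(x_i))_i$, where $u=\log(f/g)$.* Call the pair *regular* if $\nabla u(x_i)\ne0$ for all $i$. For a regular pair, choose coordinates $z$ centred at $x_i$ with $z_1=u-r_i$. Let $\tilde g$ be the density of $g$ in these coordinates, and replace $z_d$ by
$$\pm\int_0^{z_d}\tilde g(z_1,\dots,z_{d-1},s)\,ds,$$
with the sign chosen to make the chart preserve orientation. This leaves $z_1$ unchanged because $d\ge2$. In the new chart the two densities are $e^{r_i+z_1}$ and $1$.

By (F2), some $\phi\in\Gamma$ equals $x\mapsto x_i+z(x)$ near each $x_i$. Near $S$, the densities $\phi f$ and $\phi g$ are then determined by $r$. Step 3 and (1) prove the claim for regular pairs.

A regular pair with $r=0$ is therefore tied, since the reversed pair has the same $r$. Any other pair with $r=0$ is also tied: insert a density with the same values on $S$ whose gradient differs from both at each $x_i$. Hence we may replace any pair by a regular pair with the same values on $S$, and the claim follows.

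*Step 5: only $\sum_ir_i$ matters.* By (F2), $\Gamma$ induces every permutation of $S$. The comparison is thus unchanged when $r$ is permuted. If $r=s(e_i-e_j)\in\mathbb R^n$, then $-r$ is a permutation of $r$, so the pair is tied.

Every vector with sum zero is a sum of such vectors, and densities in $\mathcal P$ can take any positive values on $S$. Hence densities of equal likelihood are tied. We may therefore replace $r$ by $(\sum_ir_i,0,\dots,0)$. This proves the first assertion.

*Step 6: the measurable case.* Let $T$ be the set of values of $\ell(S,f)-\ell(S,g)$ for which $L(S,f)\le L(S,g)$. Then $T+T\subset T$ and $T\cup(-T)=\mathbb R$.

Let $\phi_t$ be the flow of a field supported in a small ball about $x_1$, vanishing at $x_1$ and with divergence $-1$ there. Then $\ell(S,\phi_tf)=\ell(S,f)+t$, so $T$ is measurable. It has positive measure, and Steinhaus' theorem shows that $T+T$, and hence $T$, contains an open interval.

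Suppose this interval contains positive numbers; the other case is symmetric. Then $T$ contains all large positive numbers. If some $s>0$ were outside $T$, we would have $-s\in T$, and so $s=ks+(k-1)(-s)\in T$ for large $k$, a contradiction. Thus $T\supset[0,\infty)$. If $T$ also contains a negative number, then $T=\mathbb R$. □

The two degenerate cases are excluded by consistency in a single two-point model.

**Corollary 1.** *Let $d\ge2$, and for each $n$ let $L_n$ be a measurable coordinate-free criterion.*

*(a) Suppose that for some $f\ne g$ in $\mathcal P$, $L_n$ strictly prefers $f$ with probability tending to one under i.i.d. sampling from $f$. Then for all large $n$ its estimator is the maximum likelihood estimator in every model $\mathcal M\subset\mathcal P$.*

*(b) Let $\rho(g_0,f)=\int C(g_0/f)f$, where $C$ is strictly convex and twice continuously differentiable on $(0,\infty)$, with $C(1)=0$. Suppose that, for all $g_0,f,g\in\mathcal P$ with bounded log-ratios and $\rho(g_0,f)<\rho(g_0,g)$, $L_n$ strictly prefers $f$ with probability tending to one under $g_0$. Then $\rho$ is a multiple of the Kullback–Leibler divergence.*

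*Proof.* (a) A constant criterion never strictly prefers $f$. The criterion $\ell$ does so with probability at most $(\int\sqrt{fg})^n$, which tends to zero. Theorem 1 leaves only $-\ell$.

(b) Taking $g_0=f$ shows that (a) applies. By the law of large numbers, $\rho(g_0,f)<\rho(g_0,g)$ then implies $\int g_0\log(g/f)\le0$.

Fix $g_0\ne f$, and put $s=g_0/f$ and $H(s)=C(s)-sC'(s)$. Take $g=f+\varepsilon h$, where $h$ is smooth, compactly supported and has integral zero. Letting $\varepsilon\downarrow0$ shows that $\int H(s)h>0$ implies $\int sh\le0$. Both linear functionals of $h$ are nonzero, since $s$ is not constant and $H$ is strictly decreasing. They are therefore proportional, so $H$ is affine on the range of $s$.

That range can contain any compact subinterval of $(0,\infty)$. Hence $sC''(s)$ is constant, and $C$ is a multiple of $s\log s$ plus a multiple of $s-1$. □

In case (a), the estimator of a normal mean is the sample mean, which one observation can move arbitrarily far. In a two-component normal mixture with free covariances, the estimator does not exist. No coordinate-free criterion of this kind can repair either defect.

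We next drop equivariance. Call $L$ *perverse at $S$* if there is $c\in(0,1)$ such that $L(S,f)<L(S,g)$ whenever $f=cg$ on $S$, whatever the two densities are elsewhere. A criterion that is $L^1$-continuous in $f$ is never perverse. Indeed, values on $S$ can be changed at arbitrarily small $L^1$ cost, so perversity would force it to be constant. Nor is a Bregman criterion that is finite at some density, since lowering that density very close to $S$ makes it worse.

**Theorem 2.** *Let $d\ge2$ and fix $S$.*

*(a) Let $L$ be any criterion that is not perverse at $S$, and let $\ell(S,f)\le\ell(S,g)$. There are densities $\tilde f,\tilde g$ arbitrarily $\Delta$-close to $f,g$, and a diffeomorphism $\phi$ with $\phi S=S$, such that $L(S,\phi\tilde g)\le L(S,\phi\tilde f)$.*

*(b) An open, $\Gamma$-invariant comparison without cycles is contained in $\{(f,g):\ell(S,f)>\ell(S,g)\}$ or in $\{(f,g):\ell(S,f)<\ell(S,g)\}$.*

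*Proof.* The log-likelihood ratios of the pairs in an open comparison form an open subset of $\mathbb R$.

(a) Let $U$ be the interior of the set of pairs $(f_1,f_2)$ with $L(S,\phi f_1)<L(S,\phi f_2)$ for all $\phi\in\Gamma$. It is open and invariant. If the assertion fails, then $(f,g)\in U$, so $U$ contains a pair with log-likelihood ratio $\lambda<0$. Since $L$ increases strictly along chains in $U$, Lemma 3 shows that $L$ is perverse with $c=e^{M\lambda}$.

(b) Otherwise the comparison contains pairs with rational log-likelihood ratios $\lambda_1>0>\lambda_2$. Let $M_1,M_2$ be given by Lemma 3. Choose positive integers with $k_1M_1\lambda_1+k_2M_2\lambda_2=0$. Join $k_1$ chains of the first kind and $k_2$ of the second, through densities with the required values on $S$. The last chain can end at the starting density, which gives a cycle. □

We now show that the non-kernel form (2) is itself a consequence of symmetry.

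**Theorem 3.** *Let $d\ge2$. A continuous criterion is equivalent to one of non-kernel form if and only if every volume-preserving diffeomorphism is a symmetry.*

*Proof.* Volume-preserving maps leave the arguments of (2) unchanged, which proves necessity.

For sufficiency, fix $S$. Let $f,g$ have the same unordered values on $S$, and let $\mu_f=\mu_g$. We claim that they are tied. Suppose instead that $L(S,f)<L(S,g)$. The comparison $U=\{(f_1,f_2):L(S,f_1)<L(S,f_2)\}$ is open and has no cycles. It is preserved by the volume-preserving elements of $\Gamma$.

Round $f$ and $g$ down to the same finite grid of values, with small $L^1$ error. The rounded functions take each positive value on sets of equal finite volume. Approximate these sets by equal numbers of cubes from a fine lattice, avoiding $S$. Then shrink the cubes slightly and normalize. We obtain $((p,v),(q,w))\in\bar U$, where $w$ is a permutation of $v$, and $q$ arises from $p$ by permuting finitely many disjoint congruent cubes.

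By (F2), some volume-preserving $\psi\in\Gamma$ carries out both permutations by translations. Thus $\psi(p,v)=(q,w)$, and some power of $\psi$ fixes $(p,v)$. The orbit of $(p,v)$ under $\psi$ is a cycle in $\bar U$. This contradiction proves the claim.

Fix a sample $S_0$. For every $S$, choose by (F2) a volume-preserving $\phi_S$ with $\phi_SS=S_0$. The criterion $L(S_0,\phi_Sf)$ is equivalent to $L$, and by the claim it has the form (2). □

One might think that equivariance under all diffeomorphisms is too much to ask. For continuous affine equivariant criteria, a single extra map already has the same force.

**Theorem 4.** *Let $d\ge2$, and let $L$ be a continuous criterion for which every invertible affine map is a symmetry. Its group of symmetries is the affine group, the group of diffeomorphisms with constant Jacobian determinant, or the group of all diffeomorphisms. Moreover:*

*(a) $L$ is equivalent to a criterion of non-kernel form if and only if it has a non-affine symmetry.*

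*(b) $L$ is equivalent to $-\ell$, $\ell$ or a constant if and only if it has a symmetry with non-constant Jacobian determinant.*

*Proof.* Let symmetries $\psi_k$ converge to a diffeomorphism $\psi$ in $C^1$ on compact sets. Their inverses then converge to $\psi^{-1}$ in the same sense. For $f\in\mathcal P$, the densities $\psi_kf$ converge to $\psi f$ locally uniformly, and hence in $L^1$ by Scheffé's lemma.

By continuity of $L$, the forward implication in (1) passes to $\psi$. The same argument for the inverses gives the backward implication. So the group of symmetries is closed, and Lemma 4 applies. Parts (a) and (b) now follow from Theorems 3 and 1. □

We end with some remarks on scope.

*Remark 1.* All three groups occur. Let $\hat G$ be the empirical distribution and $F$ the distribution with density $f$. The criterion $\sup_H|\hat G(H)-F(H)|$, over half-spaces $H$, is continuous and affine equivariant. It is always less than 1, but approaches 1 when volume-preserving maps fixing $S$ move nearly all the mass of $f$ far away. By Theorem 4(a), it has only affine symmetries. The criterion
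$$-\frac1n\ell(S,f)+\sup_{t>0}\Big|\frac1n\sum_i\Big(1-\frac t{f(x_i)}\Big)_+-\int(f-t)_+\Big|$$
is continuous and has all maps of constant Jacobian as symmetries. It is not a function of $\ell$, so it has no others. The density power criterion is not $L^1$-continuous, so Theorems 3 and 4 do not cover it. Theorems 1 and 2(a) need no continuity.

*Remark 2.* The condition $d\ge2$ is necessary in Theorem 1, as the Kolmogorov criterion shows. On the line the observations divide the sample space into intervals, whose probabilities are invariants. In higher dimensions mass can be moved around the observations. The theorem applies equally to any sample space diffeomorphic to $\mathbb R^d$, such as an open orthant, cube or simplex.

*Remark 3.* Our criteria are deterministic and score a density without reference to the rest of the model. The ρ-estimators of Baraud et al. (2017) are robust and coordinate-free, but they score each density by testing it against its competitors. Theorem 2(b) explains why such a construction cannot be replaced by a ranking. An open invariant test that agrees with the likelihood ratio on one pair and contradicts it on another must have cycles.

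*Remark 4.* The results concern equivariance at a fixed sample size. They do not prevent a kernel-based estimator from becoming equivariant in the limit under each fixed transformation. They show that a robust, measurable minimum divergence method for multivariate data must use some structure on the sample space. For the Bregman divergences of Jana and Basu (2019), and for every criterion of the form (2), that structure is volume.
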